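\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\cL}{\mathcal{L}}

\title{MMS Allocations Can Require Polynomially Many Item Disposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When indivisible chores cannot be divided so that every agent meets her
maximin share (MMS), fairness can be restored by leaving some chores
unassigned. Ma and Wu (2026) proved that $n-3$ disposals suffice for
$n\ge4$ agents with additive costs, and asked how far this number can be
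reduced. We prove that it cannot be reduced below a fixed power of $n$.
There is a small constant $c>0$ such that, for every sufficiently large
$n$, some instance with $n$ agents and nonnegative additive costs
requires at least $n^c$ disposals. We prove the same bound on the number
of duplications for additive goods, improving the $\Omega(\log^* n)$
bound of Farhat (2026). Thus, for goods, fairness for everyone can cost
polynomially many copies, although all but $O(\log^2 n)$ agents can
always be satisfied with none (Feige and Grinberg, 2026).
\end{abstract}

\section{Introduction}

An organization that distributes indivisible tasks may be unable to
assign all of them and still treat everybody fairly. It can then
postpone or outsource a few tasks. Whether this is a cheap remedy
depends on how the number of such tasks grows with the number of
participants.

A standard benchmark for fairness is the \emph{maximin share} (MMS) of
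Budish~\cite{budish}. An agent splits all items into $n$ bundles, one
per agent, so that the worst bundle is as good as possible. That bundle
defines her share. Even with additive preferences, it may be impossible
to meet all shares at once, both for goods~\cite{kpw} and for
chores~\cite{aziz}. Barman et al.~\cite{barman} and Akrami et
al.~\cite{akrami} therefore proposed to keep the shares and change the
supply, by discarding chores or duplicating goods. Akrami et al.\ showed
that $n-2$ copies suffice for additive goods. Ma and Wu~\cite{mawu}
showed that, for $n\ge4$, $n-3$ disposals suffice for chores and $n-3$
copies suffice for goods. They asked how much further the bound can
fall, with a single disposal as the final target.

Later work on goods has left room for a very small answer.
Farhat~\cite{farhat} proved that $\Omega(\log^*n)$ copies can be
necessary, but also that $O(\log n)$ copies suffice when every agent has
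an MMS partition into triples. Feige and Grinberg~\cite{fg1} proved that
all but $O(\log^2n)$ agents can always receive their shares without
copies, and that $O(m\log^2n/n)$ copies suffice for $m$ goods. These
results lead to the following question.
\begin{quote}
\emph{Can exact MMS fairness always be restored by discarding, or
duplicating, polylogarithmically many items?}
\end{quote}

\subsection{Our Results}

The answer is negative for both chores and goods.

\begin{theorem*}[Main result]
For every $\varepsilon>0$ there is $c>0$ such that the following holds
for all sufficiently large $n$. Some instance with $n$ agents, at most
$n^{1+\varepsilon}$ chores and nonnegative additive costs has no MMS
allocation with fewer than $n^c$ disposals. Some instance with $n$
agents, at most $n^{1+\varepsilon}$ goods and nonnegative additive
values has no MMS allocation with fewer than $n^c$ duplications.
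\end{theorem*}

With the upper bounds of Ma and Wu, this shows that both worst-case
quantities are $n^{\Theta(1)}$. The strongest earlier lower bound that
we know of, in either model, is Farhat's $\Omega(\log^*n)$. For goods,
the theorem separates two ways of relaxing MMS: giving up on agents has
polylogarithmic cost, while adding items has polynomial cost. The bound
$O(m\log^2n/n)$ also shows that $n^{1+\varepsilon}$ goods cannot be
replaced by $n^{1+o(1)}$. Our exponent $c$ is very small, and we do not
optimize it. Our instances use polynomially many distinct cost
functions.

In the proof, each cost is a common price plus a small private
surcharge. We force many groups of agents to waste a little price each.
The waste adds up to many items because of a dense family of arithmetic
progressions that avoid one another's marked points. We build this
family from Ruzsa's sets without square differences~\cite{ruzsa}. The
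idea of turning such sets into lines that avoid one another's points is
due to Hunter et al.~\cite{hpvz}. Our surcharges are modeled on the
subadditive, symmetric functions of Gomory and Johnson~\cite{gj}, and we
use moments to force items to be equal, in the manner of
Behrend~\cite{behrend}. All the statements that we need are proved
below.

\subsection{Further Related Work}

Farhat's construction adapts OpenAI's disproof of the modified integer
round-up conjecture for bin packing~\cite{openai}. Growing lower bounds
on the additive gap of the bin packing configuration LP
followed~\cite{doronarad,ripatti}. That gap counts bins, and it is at
most logarithmic~\cite{hr}. We count single items, and a bundle in our
instances contains polynomially many of them.

Other relaxations become cheap as $n$ grows. For additive goods, every
agent can receive her share computed with $n+O(\sqrt{n\log n})$
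bundles~\cite{eg1}, and even with $n+O(\log^2n)$ bundles~\cite{fg1}. She
can also receive a $1-o(1)$ fraction of her MMS~\cite{fg2,lin}. In the
other direction, a relative error of $\Omega(1/\log n)$ can be
unavoidable for both goods and chores~\cite{fg3}, which strengthens a
bound of Ezra and Garbuz~\cite{eg2}.

\section{Preliminaries}

An instance consists of a set $N=[n]$ of agents, a set $M$ of chores,
and a nonnegative additive cost function $c_i$ for each $i\in N$. Here
$[n]=\{1,\ldots,n\}$. Our instances contain many identical chores, so we
write bundles as multisets, such as $2v+v'$.

\begin{definition}[MMS]
The maximin share $\mu_i$ of agent $i$ is the minimum of
$\max_jc_i(P_j)$ over all partitions $(P_1,\ldots,P_n)$ of $M$.
\end{definition}

\begin{definition}[MMS Allocation with Disposals]
An MMS allocation with $D$ disposals consists of disjoint bundles
$X_1,\ldots,X_n$ that contain all but $D$ chores and satisfy
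$c_i(X_i)\le\mu_i$ for all $i\in N$.
\end{definition}

We will define costs of the form $p+q$. The \emph{price} $p$ is common
to all agents, and the \emph{surcharge} $q\ge0$ depends on the agent.
There will be numbers $P$ and $\gamma$ such that each agent can
partition $M$ into $n$ bundles of price exactly $P$ and surcharge at
most $\gamma$. In particular, $\mu_i\le P+\gamma$.

\begin{definition}[Loss]
The loss of a bundle $X$ is $\Delta(X)=P-p(X)$. The bundle is
\emph{feasible} for an agent with surcharge $q$ if it costs her at most
$P+\gamma$, that is, if
\begin{equation}\label{eq:feasible}
q(X)\le\gamma+\Delta(X).
\end{equation}
\end{definition}

All bundles of an MMS allocation are feasible. Since $p(M)=nP$, their
losses add up to the price of the discarded chores.

\section{Lower-Bound Framework}\label{sec:framework}

In this section we describe the instance and reduce the main theorem for
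chores to one lemma about surcharges.

\begin{theorem}\label{thm:chores}
For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently
large $n$, some instance with $n$ agents, at most $n^{1+\varepsilon}$
chores and nonnegative additive costs has no MMS allocation with fewer
than $n^c$ disposals.
\end{theorem}

\paragraph{Overview.}
The agents have $w$ types. Each type owns some chores, which other types
can take without loss only together with designated partners. There are
$\Theta(w)$ \emph{source tokens}. To take one without loss, an agent
must also take $K$ of her own chores, and this strands $K$ partners.
Only her type can absorb the stranded chores, and doing so strands twice
as many at the next level. In the end, that type runs out of agents.

Each source token therefore causes a loss of $\Omega(Kg)$, where $g$ is
the spacing between the prices of different types. The total loss
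$\Omega(Kgw)$ is large if these prices fill a set of measure
$gw\gg1/K$. However, an agent must not be able to exchange several of
her own chores for one chore of another type. We thus need a dense set
of prices that is avoided by a progression of length $K$ through each of
its points.

\begin{lemma}\label{lem:progressions}
For every power $K\ge5$ of $5$, there are an integer $Q=O(K^{22})$ and a
set $\cL$ of $\Omega(QK^{-0.57})$ integer pairs with the following
properties, for all $(x,y),(x',y')\in\cL$ and all integers $|d|\le K$.
First, $0\le x+dy\le Q$. Second, if $x+dy=x'+d'y'$ with
$d'\in\{1,-1,-K,d\}$, then $(x,y,d)=(x',y',d')$.
\end{lemma}

\begin{proof}
Write $K=5^k$ and $\Phi(t)=((t^2-1)(t+K))^2$. Let $A$ be the set of
integers in $[0,K^6)$ whose base-$5$ digits in positions
$0,2,\ldots,2k$ belong to $\{0,2\}$. The roots $1,-1,-K$ of $\Phi$ are
distinct modulo $5$. Hence, if $|d|\le K$ and $\Phi(d)\ne0$, then
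$\Phi(d)=5^{2j}z^2$ with $j\le k$ and $5\nmid z$. Adding this number to
an integer changes digit $2j$ by $\pm1$ modulo $5$. So $\Phi(d)$ is not
a difference of two elements of $A$.

Choose $a\in A$, a multiple $b\in[K]$ of $5$, and a monic polynomial
$\Psi$ of degree $5$ whose coefficient of $t^i$ lies in $[K^{5-i}]$ for
$i<5$. There are $\Omega(K^{22}(2/5)^k)=\Omega(K^{21.43})$ choices. For
$|d|\le K$, consider the point $(b+d,\Pi_d)\in\mathbb Z^7$, where
\[
\Pi_d(t)=a+\Phi(t-b)-(t-b-d)\Psi(t)
\]
has degree at most $5$ and is identified with its coefficients. The
point is affine in $d$, and the coefficient of $t^i$ is $O(K^{6-i})$. A
mixed-radix affine map embeds all these points injectively into the
integers of $[0,Q]$, with $Q=\Theta(K^{22})$. Each choice then gives a
progression $x+dy$.

Suppose that two choices give the same point at $d$ and $d'$. Evaluating
the polynomial at the first coordinate gives $a+\Phi(d)=a'+\Phi(d')$. If
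$d'$ is a root of $\Phi$, then so is $d$, by the first paragraph. Since
$b+d=b'+d'$ and $b\equiv b'\pmod5$, we get $d=d'$. Finally, $d=d'$
implies $b=b'$, $a=a'$ and $\Psi=\Psi'$.
\end{proof}

\paragraph{Parameters.}
Let $\Gamma$ be a large constant depending on $\varepsilon$, and let $K$
be the largest power of $5$ with $K^\Gamma\le n$. We assume throughout
that $n$, and hence $K$, is sufficiently large. We write $\poly(K)$ for
a power of $K$ whose exponent does not depend on $\Gamma$. Take $\cL$
and $Q$ from Lemma~\ref{lem:progressions}, and set
\[
\rho=K^{-1/5},\qquad u=\rho/Q,\qquad G=K|\cL|,\qquad
\nu=\frac{u}{500KG^4}.
\]
Let $\gamma=K^{-\Gamma_0}\le\nu$, where the absolute constant $\Gamma_0$
is fixed in Lemma~\ref{lem:good}. Next set
\begin{gather*}
\theta=10^{-4},\qquad q_1=\frac{\gamma}{1000K},\qquad
q_0=\frac{\theta q_1}{2},\qquad \delta=\frac{\theta q_0}{4},\qquad
L=\frac{\gamma-q_0}{2},\\
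W=\lceil uK/\delta\rceil,\qquad
g=\frac{u}{100KW}\le\frac{\delta}{100K^2},\qquad g_j=2^{-j}g,\\
w=\lfloor GW/2\rfloor,\qquad R=\lfloor w/16\rfloor,\qquad h=8w,\qquad
\alpha=\frac{\delta}{2h},\qquad \Lambda=10hw^2.
\end{gather*}
Let $r_0\ge2$ be the least integer with $GWg_{r_0}\le\delta$, so that
$2^{r_0}\le\poly(K)$. Let $r$ be the largest integer with
$2RKh2^r\le n$, and put
\[
\pi=8h\Lambda^2g_r,\qquad \kappa=\frac{g_r}{10h},\qquad
\sigma=\frac{22K\pi}{\alpha},\qquad H_0=5wRK2^{r_0}.
\]
We have $r\le K$ and $2^r\ge K^\Gamma/\poly(K)$. Choosing $\Gamma$ large
therefore makes $g_r$ smaller than any given $1/\poly(K)$. In
particular, we may assume that
\begin{equation}\label{eq:small}
r>r_0,\quad h\pi\le\delta,\quad \kappa,\sigma\le\alpha/4,\quad
GH_0\sigma\le1,\quad GH_0\le wRK2^r.
\end{equation}

The prices also involve the following \emph{free parameters}, which we
choose in Section~\ref{sec:rigid}:
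\begin{gather*}
B\in[10K,10K+1],\quad C\in[4,4.1],\quad \omega\in[1,1.1],\quad
\beta\in[1,1+\nu],\quad \omega_0^\pm,\xi_0,\ldots,\xi_4\in[0,\nu],\\
\omega_j^\pm\in[-3,-2.9]\quad(1\le j\le r_0),\qquad
\omega_j^\pm,\bar\omega_j^\pm\in[2,2.1]\quad(r_0<j\le r).
\end{gather*}
We put $P=B+C$.

\paragraph{Chores and Prices.}
There are $G$ \emph{classes} $s\in[G]$, one for each triple
$(x_s,y_s,k_s)\in\cL\times[K]$. Let
\[
\varphi_s^0=1+u\Bigl(x_s+\frac{k_s}{10K}\Bigr),\qquad
\varphi_s=\varphi_s^0+\sum_{j=0}^4\xi_js^j,\qquad
F_s=\Bigl\lfloor\frac{10K-2}{\varphi_s^0}\Bigr\rfloor.
\]
A \emph{filler} $f_s$ has price $\varphi_s$, and a \emph{closer} $t_s$
has price $B-F_s\varphi_s$. The bundle $t_s+F_sf_s$, of price $B$, is a
\emph{batch} of class $s$. A \emph{blank} $b$ has price $C$, and a
\emph{bulk chore} $o$ has price $\beta$.

We will select $w$ pairs $(s,i)\in[G]\times[W]$, call them \emph{types},
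and number them by $\ell\in[w]$. For the type $\ell=(s,i)$ and
$|d|\le K$, let $\varphi_\ell(d)=\varphi_s+d(uy_s+ig)$. Then
\begin{equation}\label{eq:cell}
\bigl|\varphi_\ell(d)-1-u(x_s+dy_s)\bigr|\le u/8.
\end{equation}
Each type owns chores in several \emph{roles}. The \emph{early} roles
are $z$ and $a_j^\pm$ for $0\le j\le r_0$, with prices
\[
p(z)=\omega+\varphi_\ell(-K),\qquad
p(a_0^\pm)=\omega_0^\pm+\varphi_\ell(\pm1),\qquad
p(a_j^\pm)=\omega_j^\pm+5\varphi_s\pm ig_j\quad(j\ge1),
\]
together with a \emph{partner} $\bar v$ of price $C-p(v)$ for each of
them. We put $\bar{\bar v}=v$ and call $v+\bar v$ an \emph{early pair}.
The \emph{late} roles are $a_j^\pm,\bar a_j^\pm$ for $r_0<j<r$, and
$a_r^\pm$. The last two roles are the \emph{grains} $e^\pm$. With
$\Lambda_\ell=\Lambda^2+\ell\Lambda+\ell^2$, the prices are
\begin{align*}
p(a_j^\pm)&=\omega_j^\pm\pm\ell g_j,&
p(\bar a_j^\pm)&=\bar\omega_j^\pm\mp\ell g_j,\\
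p(a_r^\pm)&=\omega_r^\pm\pm h\Lambda_\ell g_r,&
p(e^\pm)&=\pi\mp\Lambda_\ell g_r.
\end{align*}
We call $j$ the \emph{level} of $a_j^\pm$ and $\bar a_j^\pm$. For an
agent, a chore owned by another type is \emph{foreign}.

\begin{lemma}\label{lem:spacing}
Two chores of different types with the same role of level $j$ differ in
price by at least $g_j$. Early chores with roles $a_0^+$ and $a_0^-$, of
any types, differ in price by at least $u/2$.
\end{lemma}

\begin{proof}
The claim is immediate for late roles and within a class. For two
classes with the same progression, the terms $uk_s/(10K)$ differ by at
least $u/(10K)$, while the $\xi$-terms and the terms $ig_j$ each differ
by at most $u/(100K)$. For different progressions, and for the second
statement, apply \eqref{eq:cell} and Lemma~\ref{lem:progressions} with
$d,d'\in\{0,\pm1\}$.
\end{proof}

\paragraph{Partitions.}
Let $F=10K-30$ and
$I_j=\bar a_j^++\bar a_j^-+2a_{j+1}^++2a_{j+1}^-$. An agent of type
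$\ell=(s,i)$ puts her own chores into the following \emph{work bundles}.
\begin{center}
\begin{tabular}{lll}
\toprule
Bundle & Contents, besides one token & Number\\
\midrule
$S^+$ & $Ka_0^++z+t_s+(F_s-K-1)f_s$ & $R$\\
$S^-$ & $Ka_0^-+\bar z+t_s+(F_s-K+1)f_s$ & $R$\\
$T_0$ & $I_0+t_s+(F_s-18)f_s$ & $RK$\\
$T_j$, $0<j<r_0$ & $I_j+t_s+(F_s-10)f_s$ & $RK2^j$\\
$T_{r_0}$ & $I_{r_0}+10f_s+Fo$ & $RK2^{r_0}$\\
$T_j$, $r_0<j<r$ & $I_j+Fo$ & $RK2^j$\\
$E$ & $e^++e^-+Fo$ & $RKh2^r$\\
\bottomrule
\end{tabular}
\end{center}
Accordingly, each type owns $R$ copies of each of $z$ and $\bar z$,
$RK2^j$ copies of each role of level $j$, and $RKh2^r$ copies of each
grain. The agent puts all foreign chores into \emph{cover bundles}. Each
of these uses chores of a single type, and has one of three forms:
\begin{itemize}
\item an early pair and a batch of her own class $s$;
\item a \emph{late cover}: $a_j^\pm+\bar a_j^\pm+Fo$ and a token, where
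$r_0<j<r$;
\item a \emph{grain cover}: $a_r^\pm+he^\pm+Fo$ and a token.
\end{itemize}

There is one kind of token for each of $S^+,S^-,T_0,\ldots,T_{r-1},E$,
and one for each level and sign of a late or grain cover. The token of
$S^+$ is the \emph{source token}. A token is priced so that its bundle
has price $P$. This price does not depend on the type, because all terms
involving $s$, $i$ or $\ell$ cancel. For example, the source token has
price $C-\omega-K\omega_0^+$. Substituting the ranges of the free
parameters shows that every chore other than a grain has price in
$[1/2,40]$.

Let $H\le H_0$ be the number of the agent's work and cover bundles that
contain $t_s$. It is the same for all types. Her work and cover bundles
use exactly $HF_s$ fillers, since
$2+18+10(2^{r_0}-2)=10\cdot2^{r_0}$. The instance contains $H$ batches
of every class and $(G-1)H$ blanks. The agent puts each batch of another
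class together with one blank. We call a blank together with any batch a
\emph{blank bundle}.

All types have now partitioned the same multiset of chores. By
\eqref{eq:small}, they use at most $RK2^r(h+6w)\le n$ bundles. We add
copies of one fixed grain cover until there are exactly $n$ bundles.
This defines $M$. Each bundle has at most $22K+h$ chores, so
$|M|\le n^{1+\varepsilon}$ when $\Gamma$ is large. Finally, we divide
the agents evenly among the types. Since $n<4RKh2^r$, the number of
agents of each type is at most
\begin{equation}\label{eq:agents}
2n/w\le Kh2^r/2.
\end{equation}

\paragraph{Surcharges.}
An agent of type $\ell=(s,i)$ has the following surcharges.
\begin{center}
\begin{tabular}{ll}
\toprule
Chore & Surcharge\\
\midrule
$f_s$ & $0$\\
$t_s$ & $q_0$\\
own $a_0^\pm$, bulk chores, fillers of other classes & $q_1$\\
blanks & $\gamma/1000$\\
own grains & $\alpha$\\
all other own chores & $\gamma/100$\\
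foreign late chores and foreign grains & that of the own chore in this role, plus $\kappa$\\
foreign early chores & chosen below, with $q(v)+q(\bar v)=2L$\\
\bottomrule
\end{tabular}
\end{center}
Tokens and closers of other classes receive the surcharge that brings
her work bundle, her cover bundle of foreign chores, or her blank bundle
to a total of $\gamma$. Each such surcharge is at least $0.9\gamma$.
Every bundle of her partition now has price $P$ and surcharge at most
$\gamma$.

\begin{definition}[Skeleton]
A skeleton of a type is obtained by deleting all grains from one of the
following: a work bundle of that type, a cover bundle that the type
forms from its \emph{own} chores, or a blank bundle of any class.
\end{definition}

The next lemma describes all bundles of small loss. We prove it in
Section~\ref{sec:rigid}.

\begin{lemma}[Rigidity]\label{lem:rigid}
The free parameters, the types, and nonnegative surcharges for foreign
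early chores can be chosen so that the following holds for every type.
Each multiset $Y$ of chores without grains, with $q(Y)\le\gamma+\delta$
and $|\Delta(Y)|\le3\gamma$, satisfies one of these conditions.
\begin{enumerate}
\item[(a)] $q(Y)\ge\gamma+4\delta-|\Delta(Y)|/2$.
\item[(b)] $Y$ consists of a batch of the type's class and two early
chores, of any types, with partner roles. If $\Delta(Y)<0$, then
$q(Y)\ge\gamma-|\Delta(Y)|/2$.
\item[(c)] $Y$ arises from a skeleton by replacing some own chores with
foreign chores of the same roles. Each early replacement lowers the
price by some $t\ge0$ and raises the surcharge by $t/2$.
\end{enumerate}
\end{lemma}

We use charges to keep track of stranded chores. For each type $\ell$,
the additive function $\psi_\ell$ gives charge $g_j$ to its chores
$a_j^+$, charge $-g_j$ to its chores $\bar a_j^+$, and charge $-g_r/h$
to its grains $e^+$. It vanishes on all other chores. Cover bundles have
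charge zero, and $\psi_\ell(M)=0$. Among the work bundles of $\ell$, the
bundle $S^+$ has charge $Kg$, the bundle $E$ has charge $-g_r/h$, and
the others have charge zero.

Let $X$ be held by an agent of type $\ell$. Let $k(X)$ be its number of
source tokens. Let $\chi(X)=1$ if $X$ is exactly her work bundle $E$,
and $\chi(X)=0$ otherwise. Define
\[
\err(X)=\bigl|\psi_\ell(X)-Kg\,k(X)+\chi(X)g_r/h\bigr|
+\sum_{\ell'\ne\ell}|\psi_{\ell'}(X)|.
\]

\begin{lemma}\label{lem:error}
Every feasible bundle $X$ satisfies $\err(X)\le20\Delta(X)+21\sigma$. If
$X$ contains no closer, then $\err(X)\le20\Delta(X)$.
\end{lemma}

\begin{proof}
Since $X$ costs at most $11K$, it has at most $11K/\alpha$ grains and at
most $22K$ other chores. The grains have total price at most $\sigma$,
and total absolute charge at most $\sigma$. Let $Y$ be $X$ without its
grains. Then $Y$ is feasible and $\Delta(X)\ge\Delta(Y)-\sigma$.

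If $\Delta(Y)\ge\delta$, then
$\err(X)\le22K^2g+\sigma\le\delta\le2\Delta(X)$. Otherwise
Lemma~\ref{lem:rigid} applies by \eqref{eq:feasible}. Condition (a)
would give $\Delta(Y)+|\Delta(Y)|/2\ge4\delta$, which is impossible.
Three cases remain.

\emph{Case 1: (b) holds, or (c) holds for a skeleton with a closer.}
In (b), inequality \eqref{eq:feasible} forces $\Delta(Y)\ge0$. In (c),
$\Delta(Y)$ is the sum of the price decreases. In both situations,
Lemma~\ref{lem:spacing} gives $\err(Y)\le2\Delta(Y)$. Hence
$\err(X)\le20\Delta(Y)+\sigma\le20\Delta(X)+21\sigma$.

\emph{Case 2: the skeleton is $T_j$ with $j\ge r_0$, or a late cover.}
We claim that $\err(Y)\le8\Delta(Y)$. Consider $T_j$ with at least one
replacement, so that $\err(Y)\le8g_{j+1}$. Here
$\Delta(Y)\ge q(Y)-\gamma>0$. An early replacement raises the surcharge
by at least $g_j/2=g_{j+1}$. If all replacements are late, then
$\Delta(Y)$ is a multiple of $g_{j+1}$. Either way,
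$\Delta(Y)\ge g_{j+1}$. For a late cover of level $j$, the loss is a
multiple of $g_j$ and is at least $-2\kappa>-g_j$. It is zero only if
the two late chores have the same type, and otherwise $\err(Y)\le2g_j$.
This proves the claim.

If $X$ contains a grain, feasibility gives
$\Delta(Y)\ge\alpha-2\kappa\ge2\sigma$. Thus, with or without grains,
$\err(X)\le9\Delta(Y)\le18\Delta(X)$.

\emph{Case 3: the skeleton comes from $E$ or from a grain cover.}
Let $h_0\in\{2,h\}$ be the intended number of grains, and $h'$ the
number in $X$. The loss $\Delta(X)$ is a multiple of $g_r$, and differs
from $(h_0-h')\pi$ by at most $2(h+h')\Lambda^2g_r$. If $h'\ne h_0$,
this is less than $|h_0-h'|\pi$. So $h'>h_0$ would give $\Delta(X)<0$
and $q(X)>\gamma$, contrary to feasibility, while $h'<h_0$ gives
$\Delta(X)>0$. If $h'=h_0$, then $\Delta(X)\ge-(h+1)\kappa>-g_r$. Hence
$h'\le h_0$ and $\Delta(X)\ge0$. If $\Delta(X)>0$, then
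$\err(X)\le2g_r\le2\Delta(X)$.

Suppose that $\Delta(X)=0$, so that $h'=h_0$. For $E$, the two grains
must have the same type and opposite signs. They are not foreign, since
the surcharge would then be $\gamma+2\kappa$. Thus $X=E$. For a grain
cover whose late chore has type $\ell'$, we obtain
$\sum_{j=1}^h\pm\Lambda_{\ell_j}=h\Lambda_{\ell'}$, where the $\ell_j$
are the types of the grains. A minus sign stands for a grain of the
wrong sign. Since $\Lambda=10hw^2$, all signs are positive,
$\sum_j\ell_j=h\ell'$, and $\sum_j\ell_j^2=h\ell'^2$. So every $\ell_j$
equals $\ell'$. In both situations $\err(X)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chores}]
Consider an MMS allocation that discards a set $M_0$ of $D$ chores. Its
losses add up to at most $40D$, and at most $GH$ bundles contain a
closer. Lemma~\ref{lem:error} and \eqref{eq:small} give
$\sum_i\err(X_i)\le800D+21$.

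Suppose that the agents of type $\ell$ hold $k_\ell$ source tokens, and
that $\chi_\ell$ of them hold exactly $E$. By \eqref{eq:agents},
$\chi_\ell g_r/h\le Kg/2$. Since $k_\ell$ is a nonnegative integer,
\[
\frac{Kg}{2}k_\ell\le\bigl|Kgk_\ell-\chi_\ell g_r/h\bigr|.
\]
Moreover, $\sum_i\psi_\ell(X_i)=-\psi_\ell(M_0)$. Summing over the types
and using the triangle inequality, we obtain
\begin{equation}\label{eq:final}
\frac{Kg}{2}\sum_\ell k_\ell\le\sum_i\err(X_i)+\sum_\ell|\psi_\ell(M_0)|.
\end{equation}
We have $\sum_\ell k_\ell\ge R-D$, and the last sum is at most $Dg$.
Therefore $D\ge KgR/1700-1$. Finally,
\[
KgR=\Omega(uG)=\Omega(\rho K|\cL|/Q)=\Omega(K^{0.23}),
\]
and $K>n^{1/\Gamma}/5$. The theorem follows with $c=1/(5\Gamma)$.
\end{proof}

\section{Existence of Rigid Surcharges}\label{sec:rigid}

\paragraph{Overview.}
It remains to prove Lemma~\ref{lem:rigid}. Without foreign chores,
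bundles of small surcharge have only $\poly(K)$ possible prices. A
random choice of the free parameters then excludes all unintended
bundles of price close to $P$. Foreign early chores are too numerous for
this argument, and some of them do complete unintended bundles. We give
such a chore a large surcharge, which obliges us to give its partner a
small one. Lemma~\ref{lem:progressions} ensures that these cheap
partners cannot be used in any skeleton.

\medskip
Fix a candidate type $\ell=(s,i)$. A \emph{core chore} is a chore that
is not foreign, not a grain, and neither $f_s$ nor $t_s$. Each core
chore has surcharge at least $q_1$.

\begin{definition}[Signed Bundle]
A signed bundle $\lambda$ consists of a multiset $\core(\lambda)$ of
core chores, an integer number $\tau(\lambda)$ of closers $t_s$, and an
integer number of fillers $f_s$. The last two numbers may be negative.
Prices and surcharges extend linearly. We call $\lambda$ \emph{bounded}
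if $q(\core(\lambda))\le1.001\gamma$ and
$|\tau(\lambda)|\le3\gamma/q_0$. We call it \emph{partial} if its core
is contained in a skeleton.
\end{definition}

The \emph{nominal price} $\hat p$ is obtained by deleting $\pi$ and all
terms containing $g_j$ with $j\ge r_0$. It does not depend on the
numbering of the types. The deletion changes the price of a chore by at
most $\delta$. Among core chores, it affects only those of surcharge at
least $\gamma/100$. So it changes the price of a bounded signed bundle
by less than $\gamma$. A nominal price is a fixed number plus an integer
combination of the free parameters. We call the vector of these integer
coefficients its \emph{signature}.

We say that $\ell$ is \emph{good} if the following conditions hold.
\begin{enumerate}
\item[(G1)] Every nonzero integer combination of $B$, $C$, $\omega$ and
the $\omega_j^\pm$ with $1\le j\le r_0$, whose coefficients have
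absolute sum at most $20$, is more than $200\rho$ away from
$\varphi_s\mathbb Z$.
\item[(G2)] Every bounded signed bundle $\lambda$ of type $\ell$ whose
signature differs from that of $P$ satisfies
$|\hat p(\lambda)-P|>10\gamma$.
\item[(G3)] Let $v$ be an early chore of type $\ell$. Let $\lambda$ be a
bounded signed bundle of any candidate type, whose core is contained in
a skeleton that has bulk chores or a blank. If $v$ and $\lambda$ have
different signatures, then $|\hat p(v)-\hat p(\lambda)|>10\gamma$.
\end{enumerate}

\begin{lemma}\label{lem:good}
If $\Gamma_0$ is a sufficiently large absolute constant, then some
choice of the free parameters makes at least $w$ candidate types good.
\end{lemma}

\begin{proof}
Choose the parameters independently and uniformly from their ranges, and
fix $\ell$. Condition (G1) concerns $O(r_0^{20})=(\log K)^{O(1)}$
combinations. Given $\varphi_s$, each fails with probability $O(\rho)$.

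In (G2), the core has at most $1001K$ chores. At most $100$ of them have
surcharge $\gamma/100$ or more, and these come from $O(r+G)$ kinds. The
others are $a_0^\pm$, $o$, $b$, and fillers of other classes. The
contribution of those fillers $f_{s'}$ is determined by the five sums
$\sum(s')^j$ for $0\le j\le4$ and by the integer
$\sum(10Kx_{s'}+k_{s'})$. Both $\tau(\lambda)$ and the number of fillers
$f_s$ must be $O(K)$ in absolute value for the price to be near $P$. So
only $K^{O(1)}$ distinct expressions occur, with an exponent independent
of $\Gamma_0$ and $\Gamma$.

The same is true in (G3). The own chores in those skeletons have level
at least $r_0$, so $\hat p(\lambda)$ depends on the type only through
its class.

Each expression with a nonzero signature fails with probability at most
$20\gamma/\nu$. For large $\Gamma_0$, the candidate is therefore good
with probability $1-o(1)$. Some outcome makes at least half of the $GW$
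candidates good.
\end{proof}

Fix these parameters and select $w$ good types. For the rest of the
section, fix one of them, $\ell=(s,i)$.

\begin{lemma}\label{lem:relations}
A bounded signed bundle $\lambda$ with $|p(\lambda)-P|\le6\gamma$ is a
skeleton. In particular, $\tau(\lambda)\in\{0,1\}$.
\end{lemma}

\begin{proof}
By (G2), $\lambda$ has the signature of $P$, as does every skeleton. Its
core contains at most one token or closer of another class, since each
has surcharge at least $0.9\gamma$.

Take a polynomial $\Psi$ of degree at most $4$ with $\Psi(s)=0$, and
weight the coefficients of $\xi_0,\ldots,\xi_4$ by the coefficients of
$\Psi$. The resulting functional vanishes on $P$. It equals $\Psi(s')$
on $f_{s'}$, equals $-F_{s'}\Psi(s')$ on $t_{s'}$, and vanishes on all
other chores of $\lambda$. If $\lambda$ has no closer of another class,
then $\Psi(t)=(t-s)^2$ shows that it has no filler of another class. If
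it contains $t_{s'}$ with $s'\ne s$, then $\Psi(t)=(t-s)^2(t-s')^2$
shows that all these fillers have class $s'$, and $\Psi(t)=(t-s)^2$
shows that there are exactly $F_{s'}$ of them.

Suppose that $\lambda$ contains a token, and compare it with the
skeleton $Z$ that has this token. The coefficients of $\beta$ and of the
late parameters show that they have the same bulk and late chores. For
each early pair, the difference between the multiplicities of its two
roles is the same in $\lambda$ and $Z$. Since $Z$ contains no early
pair, $\lambda$ contains the early chores of $Z$ and possibly some
further pairs. The coefficient of $C$ excludes further pairs and blanks.
So the cores agree. The coefficients of $B$ and $\xi_0$ now give
$\lambda=Z$.

Suppose that $\lambda$ has no token. The same coefficients show that it
consists of one batch and either a blank or an own early pair. An own
pair with a batch of another class has core surcharge at least
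$\gamma-\gamma/1000+\gamma/100>1.001\gamma$. All other possibilities are
skeletons.
\end{proof}

A foreign early chore is \emph{close} if its price is within $\gamma$ of
that of the own chore in the same role, and \emph{far} otherwise.
Partners are either both close or both far.

\begin{lemma}\label{lem:avoid}
The following statements hold.
\begin{enumerate}
\item[(i)] No early chore has price within $6\gamma$ of that of a
bounded signed bundle with empty core.
\item[(ii)] If $v$ is far, $\lambda$ is partial and
$|p(v)-p(\lambda)|\le\gamma$, then $|\tau(\lambda)|\ge2$.
\item[(iii)] Let $Y$ consist of two early chores, at most one closer
$t_s$, and fillers $f_s$. If $|\Delta(Y)|\le3\gamma$, then the two
chores have partner roles and the rest of $Y$ is a batch.
\end{enumerate}
\end{lemma}

\begin{proof}
The signature of an early chore involves $\omega$ or some
$\omega_j^\pm$ with $j\le r_0$. So (i) follows from (G3) for the type of
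that chore.

Define the \emph{coarse form} of $z$, of $a_0^\pm$, and of $a_j^\pm$
with $1\le j\le r_0$ to be $\omega$, $0$, and $\omega_j^\pm$,
respectively. The coarse form of a partner is $C$ minus this expression,
and that of $t_s$ is $B$. Modulo $\varphi_s$, the price of an early
chore of any type is within $12\rho$ of its coarse form. The total price
of up to $K$ own copies of $a_0^+$, or of $a_0^-$, is within $2\rho$ of
zero modulo $\varphi_s$. Early chores with equal coarse forms have
prices within $24\rho$ of each other. If their prices are within
$3\gamma$, then they have the same role by Lemma~\ref{lem:spacing}.

For (iii), condition (G1) shows that the coarse forms add up to $B+C$.
Thus the closer is present, and one chore has the coarse form of the
other's partner. Their total price is then within $24\rho$ of $C$, so
there are exactly $F_s$ fillers. Hence this total is within $3\gamma$ of
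$C$, and they have partner roles.

For (ii), suppose that $|\tau(\lambda)|\le1$, and let $Z$ be a skeleton
containing the core. First let $Z$ have bulk chores or a blank. By (G3),
$v$ and $\lambda$ have the same signature. This requires $Z=T_{r_0}$ and
that $v$ has level $r_0$. The coefficients of $\xi_0$ and $\xi_1$ then
show that $v$ has class $s$. But such a chore is close, because
$Wg_{r_0}\le\delta$.

Now let $Z$ be $S^+$, $S^-$, some $T_j$ with $j<r_0$, or an early pair
with a batch. If $\lambda$ contains the token, replace $v$ by $\bar v$
and $\lambda$ by $Z-\lambda-(t_s+F_sf_s)$. This preserves the
hypotheses and $|\tau(\lambda)|$. So we may assume that the core
consists of own early chores. It is not empty, by (i). It is not an
early pair either, by (G3), since such a pair has the nominal price and
signature of a blank.

By (G1), we have $\tau(\lambda)=0$, and the coarse forms of the core add
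up to that of $v$. Inspecting the listed skeletons leaves three
possibilities for the core.
\begin{itemize}
\item It is a single chore. Then $v$ has the same role and a price
within $\gamma$, so $v$ is close.
\item It is $d\,a_0^\pm$ with $2\le d\le K$. Then $v$ has role $a_0^+$
or $a_0^-$, in some class $s'$. By \eqref{eq:cell}, the integer
$x_s\pm dy_s$ equals $x_{s'}+y_{s'}$ or $x_{s'}-y_{s'}$.
\item It is $z+d\,a_0^+$ or $\bar z+d\,a_0^-$ with $1\le d\le K$. Then
$v$ has role $z$ or $\bar z$, respectively. By \eqref{eq:cell},
$x_s+(d-K)y_s=x_{s'}-Ky_{s'}$.
\end{itemize}
The first possibility contradicts the choice of $v$, and the other two
contradict Lemma~\ref{lem:progressions}.
\end{proof}

\paragraph{Surcharges of Foreign Early Chores.}
First consider a close pair. One of its members, say $v$, has price
$p(a)-t$, where $a$ is the own chore in the same role and $t\ge0$. If
$t=0$, choose either member. Set
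\begin{equation}\label{eq:close}
q(v)=\min\{L,\ q(a)+t/2\},\qquad q(\bar v)=2L-q(v).
\end{equation}

For far pairs, call a signed bundle $\lambda$ \emph{admissible} if its
core is nonempty and
\[
\tau(\lambda)\ge
\begin{cases}
-1&\text{if $\lambda$ is partial},\\
1-2|\core(\lambda)|&\text{otherwise}.
\end{cases}
\]
Define
\[
V(\lambda)=(1-\theta)q(\lambda)+8\delta,\qquad
U(v)=\min_{\lambda\text{ admissible}}
\Bigl(V(\lambda)+\tfrac12|p(v)-p(\lambda)|\Bigr).
\]
Since $2q_0=\theta q_1$, every admissible $\lambda$ satisfies
\begin{equation}\label{eq:V}
(1-2\theta)\,q(\core(\lambda))\le V(\lambda),\qquad
|\tau(\lambda)|\le2V(\lambda)/q_0.
\end{equation}
In particular, the minimum is attained. Call a far chore $v$ a
\emph{proxy} if $U(v)<L$, and fix a minimizer $\lambda_v$. Then
$|p(v)-p(\lambda_v)|<\gamma$, so Lemma~\ref{lem:avoid}(ii) gives
\begin{equation}\label{eq:proxy}
\tau(\lambda_v)\ge2\quad\text{whenever $v$ is a proxy and $\lambda_v$ is
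partial}.
\end{equation}

Two partners cannot both be proxies. Otherwise
$\lambda_v+\lambda_{\bar v}+t_s+F_sf_s$ would be bounded by
\eqref{eq:V}, and its price would be within $2\gamma$ of $P$. It would
be a skeleton by Lemma~\ref{lem:relations}, but it would have at least
five closers by \eqref{eq:proxy}. We may therefore set $q(v)=U(v)$ and
$q(\bar v)=2L-U(v)$ for each proxy $v$. Both members of every other far
pair receive surcharge $L$.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Call a foreign early chore \emph{heavy} if its surcharge is at least
$L$. Let $Y$ contain $\tau_0$ copies of $t_s$. Let $v_1,\ldots,v_k$ be
its chores other than $t_s$, $f_s$ and heavy chores. We associate a
signed bundle $\lambda_j$ with each $v_j$. For a proxy it is
$\lambda_{v_j}$, for any other foreign chore it is the own chore in the
same role, and for a core chore it is the chore itself. Put
$d_j=p(v_j)-p(\lambda_j)$ and
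\[
m_j=q(v_j)-(1-\theta)q(\lambda_j)-|d_j|/2.
\]
For a proxy, $m_j=8\delta$. Otherwise
$m_j\ge\theta q_1-\delta\ge16\delta$, because $|d_j|\le2\delta$ for a
late chore. In particular, $|d_j|\le2q(v_j)$. By \eqref{eq:V} and
$q(Y)\le\gamma+\delta$, all signed bundles formed below are bounded.

\emph{No heavy chore.}
Replace each $v_j$ by $\lambda_j$. The result has price within $6\gamma$
of $P$, so it is a skeleton by Lemma~\ref{lem:relations}. Every
$\lambda_j$ is then partial. By \eqref{eq:proxy}, a proxy would
contribute at least two closers, and no chore contributes a negative
number. So there is no proxy, and (c) holds by \eqref{eq:close}.

\emph{At least two heavy chores.}
After two are removed, the rest has surcharge at most
$q_0+\delta<2q_0$. It therefore consists of fillers $f_s$ and at most
one closer $t_s$. By Lemma~\ref{lem:avoid}(iii), $Y$ has the form in
(b), and $q(Y)\ge2L+q_0=\gamma$.

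\emph{Exactly one heavy chore.}
Call it $\bar v$, and let $v$ be its partner. Form $\lambda$ from $Y$ by
deleting $\bar v$, replacing each $v_j$ by $\lambda_j$, and subtracting
one batch of class $s$. Then
\begin{equation}\label{eq:gap}
p(v)-p(\lambda)=\Delta(Y)+\sum_jd_j,
\end{equation}
which is at most $4.1\gamma$ in absolute value. By
Lemma~\ref{lem:avoid}(i), $k\ge1$.

Suppose first that $v$ is close, and let $a$ be the own chore in its
role. Then $\lambda+\bar a+t_s+F_sf_s$ has price within $6\gamma$ of
$P$, so it is a skeleton. It has no token, since $Y$ has no room for a
token next to a heavy chore. Hence it is $a+\bar a$ with a batch. It
follows that $k=1$ and, by \eqref{eq:proxy}, that $v_1$ is not a proxy.
So $Y$ has the form in (b). Moreover, $p(v_1)=p(a)-t'$ and
$q(v_1)=q(a)+t'/2$ for some $t'\ge0$. Write $p(v)=p(a)-t$, so that
$\Delta(Y)=t'-t$. If $\Delta(Y)<0$, then $t>0$, and \eqref{eq:close}
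gives
\[
q(Y)\ge\bigl(2L-q(a)-t/2\bigr)+\bigl(q(a)+t'/2\bigr)+q_0
=\gamma-|\Delta(Y)|/2.
\]

Suppose now that $v$ is far. If $k=1$ and $v_1$ is a proxy, then
$\tau_0\ge1$ by Lemma~\ref{lem:avoid}(iii). We claim that $\lambda$ is
admissible, where $\tau(\lambda)=\sum_j\tau(\lambda_j)+\tau_0-1$. If
$\lambda$ is partial, then so is every $\lambda_j$, and \eqref{eq:proxy}
gives $\tau(\lambda)\ge-1$. Otherwise, add the inequalities
$\tau(\lambda_j)\ge1-2|\core(\lambda_j)|$. This proves the claim when
$k\ge2$ or $\tau_0\ge1$. In the remaining case, $k=1$ and $v_1$ is not a
proxy, so $\tau(\lambda)=-1$.

Since $\bar v$ is heavy, $q(\bar v)\ge2L-U(v)$, whether or not $v$ is a
proxy. We bound $U(v)$ using $\lambda$ and \eqref{eq:gap}, and obtain
\begin{align*}
q(Y)&\ge2L-V(\lambda)-\tfrac12|\Delta(Y)|-\tfrac12\sum_j|d_j|
+\sum_jq(v_j)+\tau_0q_0\\
&=\gamma-\tfrac12|\Delta(Y)|+4\delta(\tau_0-1)+\sum_jm_j-8\delta.
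\end{align*}
This gives (a), unless $k=1$, the chore $v_1$ is a proxy, and
$\tau_0=1$. In that case it gives $q(Y)\ge\gamma-|\Delta(Y)|/2$, and (b)
holds by Lemma~\ref{lem:avoid}(iii).
\end{proof}

\section{Conclusion and Future Directions}

Exact MMS fairness can require $n^{\Omega(1)}$ disposals of additive
chores, and $n^{\Omega(1)}$ duplications of additive goods. No constant,
polylogarithmic or $n^{o(1)}$ guarantee is possible in either model.

The correct exponent remains open. Our construction loses large powers
of $K$ in the choice of generic prices and in the transfer of stranded
chores, so a substantially larger exponent probably needs a more direct
argument. Our instances are also very large. It would be interesting to
find the smallest number of agents for which one disposal is not enough.
By~\cite{mawu}, it is at least five.

\section*{Declaration for the Use of AI}
This paper, including its proofs, was produced by an AI system. It has
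not been independently refereed.

\appendix
\section{MMS with Goods Duplications}

For goods, an agent's MMS is the maximum, over all $n$-partitions of the
original goods, of the value of the least valuable bundle. An MMS
allocation with $D$ duplications distributes the original goods and $D$
extra copies so that every agent receives at least this value. Our bound
holds even if a good may be copied repeatedly and an agent may receive
several of its copies.

\begin{theorem}\label{thm:goods}
For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently
large $n$, some instance with $n$ agents, at most $n^{1+\varepsilon}$
goods and nonnegative additive values has no MMS allocation with fewer
than $n^c$ duplications.
\end{theorem}

\subsection{Lower-Bound Framework}

We use the construction of Section~\ref{sec:framework} with values
$p-q$, and make three changes.
\begin{itemize}
\item The base price of a grain is $\pi=5\alpha/4$. We no longer use
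$\sigma$.
\item The surcharge of a foreign late good of level $j$ exceeds that of
the own good by $g_j/10$. For grains, the difference is still $\kappa$.
Token surcharges are adjusted accordingly.
\item In \eqref{eq:close}, the member $v$ of a close pair is the one
with price $p(a)+t$, where $t\ge0$.
\end{itemize}
We take $\Gamma$ large enough that $h\Lambda^2g_r\le Kg\alpha/100$. Then
every grain has positive value, its price is at most $3/2$ times its
surcharge, and its absolute charge is at most $Kg$ times its price.
Every share is at least $P-\gamma$. Write $\Delta'(X)=p(X)-P$. A bundle
that meets its owner's share satisfies
\begin{equation}\label{eq:goods}
q(X)\le\gamma+\Delta'(X).
\end{equation}

Section~\ref{sec:rigid} used only the following facts about the modified
quantities: $h\pi\le\delta$, tokens have surcharge at least
$0.9\gamma$, and a foreign late item has at least the surcharge of the
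own item. These remain true. The third change reverses the signs of $t$
and $t'$ in the prices of close items. So Lemma~\ref{lem:rigid} holds
with $\Delta'$ in place of $\Delta$, and with each early replacement in
(c) \emph{raising} the price by $t$.

\begin{lemma}\label{lem:goods}
Every multiset $X$ that satisfies \eqref{eq:goods} has
$\err(X)\le20\Delta'(X)$.
\end{lemma}

\begin{proof}
Each good contributes at most $2Kg$ times its price to the error. If
$\Delta'(X)\ge\delta$, then
$\err(X)\le2Kg(P+\Delta'(X))\le2\Delta'(X)$. So assume that
$\Delta'(X)<\delta$.

Let $Y$ be $X$ without its grains, let $A$ be the total price of the
grains, and put $d=\Delta'(Y)=\Delta'(X)-A$. By \eqref{eq:goods},
\begin{equation}\label{eq:grains}
q(Y)+2A/3\le\gamma+\Delta'(X).
\end{equation}
Thus $q(Y)\le\gamma+\delta$ and $|d|\le3\gamma$, and
Lemma~\ref{lem:rigid} applies. Condition (a) and \eqref{eq:grains} would
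give $\Delta'(X)+|\Delta'(X)|/2\ge4\delta$, which is impossible.

\emph{Case 1: (b) holds, or the skeleton has a closer or is a late
cover.}
As in Lemma~\ref{lem:error}, $\err(Y)\le2|d|$. Moreover, either $d\ge0$
or $q(Y)\ge\gamma-|d|/2$. For a late cover of level $j$, this holds
because $q(Y)\ge\gamma-g_j/5$ and $d$ is a multiple of $g_j$. If
$d\ge0$, then $\err(X)\le2d+A\le2\Delta'(X)$. Otherwise
\eqref{eq:grains} gives $|d|\le2A/3$. Then $\Delta'(X)\ge A/3$, and
$\err(X)\le2|d|+A\le7\Delta'(X)$.

\emph{Case 2: the skeleton is $T_j$ with $j\ge r_0$.}
A replacement of level $j'$ adds at most $2g_{j'}$ to the error and at
least $g_{j'}/10$ to the surcharge. A grain adds less to the error than
to the surcharge. Hence $\err(X)\le20(q(X)-\gamma)\le20\Delta'(X)$.

\emph{Case 3: the skeleton comes from $E$ or from a grain cover.}
Let $h_0$ and $h'$ be the intended and actual numbers of grains. A
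missing grain lowers the value by about $\alpha/4$, while all terms
involving $g_r$ together change it by less than $\alpha/8$. So
$h'\ge h_0$. If $h'>h_0$, then $\Delta'(X)\ge(h'-h_0)\alpha$ and
$\err(X)\le3(h'-h_0)g_r$. If $h'=h_0$, then $\Delta'(X)$ is a multiple
of $g_r$ and is at least $-g_r/5$. When it is positive,
$\err(X)\le2g_r\le2\Delta'(X)$. When it is zero, the last paragraph of
the proof of Lemma~\ref{lem:error} gives $\err(X)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goods}]
Consider an MMS allocation with a multiset $M_0$ of $D$ extra copies. We
may assume that all goods are allocated. Then
$\sum_i\Delta'(X_i)=p(M_0)\le40D$ and
$\sum_i\psi_\ell(X_i)=\psi_\ell(M_0)$. Inequality \eqref{eq:final} holds
as before, now with $\sum_\ell k_\ell\ge R$. By Lemma~\ref{lem:goods},
$KgR/2\le800D+Dg$. Hence $D=\Omega(K^{0.23})$, and the theorem follows
with $c=1/(5\Gamma)$.
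\end{proof}

\end{document}
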